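# Near-optimal visibility in unknown polygons: almost global guarantees by memoryless feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study point observers in an unknown polygon, possibly with holes, whose velocity is a fixed function of the region they currently see. Gradient laws of this kind carry only local guarantees. Given $\varepsilon>0$, a bound on the diameter and a team size $m$, we construct $m$ memoryless laws, one per observer, with continuous closed-loop vector fields. From almost every initial configuration, the observers come to rest in finite time and jointly see at least $1-\varepsilon$ times the largest area that any $m$ points can see. The result assumes exact sensing and a common compass, and it gives no bound on the time. A variant tolerates small disturbances, at the price of a small set of initial positions. We also prove that a memoryless law with such a guarantee cannot in general succeed from every initial position, be monotone, be Lipschitz, or stop at stable equilibria.**

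## I. INTRODUCTION

An observer is placed somewhere in an unknown polygon. It has no map, no clock and no memory. Can it find a viewpoint that is nearly the best in the whole polygon, and stop there? Can a team do so? We work in the model of Ganguli, Cortés and Bullo [1]. The observer is a point with dynamics
$$\dot p=u\big(S(p)-p\big),\tag{1}$$
where $S(p)$ is the region visible from $p$. The *view* $S(p)-p$ is measured exactly, in axes of fixed direction and scale, by a sensor whose range $R$ is at least the diameter of the environment. We call any map $u$ from views to $\mathbb R^2$ a *memoryless law*. One expects a negative answer, since an observer at a local maximum cannot tell whether a larger room lies around the corner.

The guarantees known to us in this model are local. The nonsmooth gradient flow of [1] approaches critical points of the visible area, and that paper poses the problem for teams. Banzal, Cortés and Martínez [2] allow holes and reach local optima with a randomized descent method. Global approximations are available when the polygon is given as input [3], [4]. Agents with memory and communication can deploy so as to see an entire unknown polygon [5].

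Another line of work stores information in a position. The closest result is due to Di Luna, Flocchini, Santoro, Viglietta and Yamashita [6], whose oblivious robots encode a map in their distance from a vertex. We borrow this idea of positional encoding. Their robots, however, choose a destination and travel to it, so their paths may cross. They also patrol indefinitely, because an initial position may encode a false map. In contrast, (1) is an autonomous planar system, whose orbits cannot cross, and our observers must stop. Three-dimensional flows have room to simulate arbitrary computations [7], but that room is missing here. For holes we use an idea from the maze-searching algorithm of Blum and Kozen [8]: join each hole to another boundary component at one distinguished place.

We prove three things.

1. For each $\varepsilon>0$, $R$ and $m$, memoryless laws bring $m$ observers to rest at a $(1-\varepsilon)$-optimal placement, from almost every initial configuration in every polygon of diameter at most $R$ (Theorem 4.1). Each observer has its own law, and none senses the others. The laws do not depend on the number of vertices or holes, and general position is not assumed.
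2. The rest points can be made stable, and the outcome robust, if the null set of exceptional initial positions is replaced by a set of small area (Theorem 5.1).
3. For an almost-everywhere guarantee, the exceptional set, the instability, and the loss of monotonicity and of Lipschitz continuity are unavoidable (Theorem 5.2).

These results determine what the model permits. We make no claim of efficiency.

Section II builds a subdivision of the polygon that can be read from single views. Section III shows how a planar flow can keep a trustworthy record. Section IV constructs the laws, and Section V treats robustness and limitations.

## II. WHAT A SINGLE VIEW DETERMINES

An *environment* $Q$ is a compact connected region bounded by finitely many disjoint simple closed polygonal chains. Points with interior angle $\pi$ do not count as vertices. We fix $R>0$, $\varepsilon\in(0,1)$ and $m\ge1$, and call $Q$ *admissible* if its diameter is at most $R$. Let $\mathring Q$ be its interior, and put
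$$S(p)=\{x\mid [p,x]\subset Q\},\qquad A(p_1,\dots,p_m)=\operatorname{area}\bigcup_i S(p_i),\qquad A^*=\sup_{Q^m}A.$$
An object attached to $(Q,p)$ is *determined by the view* if, relative to $p$, it is the same for all pairs with the same view. A family of vector fields, one on each admissible $Q$, comes from a memoryless law exactly when its value at $p$ is determined by the view.

We use the vertical decomposition [9]. A *door* is a component of the intersection of $\mathring Q$ with a vertical line that has a vertex as an endpoint. A *cell* is a component of $\mathring Q$ minus the doors. Each cell $C$ is an open trapezoid or triangle whose top and bottom lie in edges of $Q$. Each door borders one cell on either side, and the doors of $C$ are the components of $\partial C\setminus\partial Q$.

For an open convex set $B\subset Q$, let $V(B)$ be the set of vertices that see every point of $B$.

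*Lemma 2.1:* The view determines $\operatorname{dist}(p,\partial Q)$. For $p\in\mathring Q$, it also determines

(i) for each $y$ with $[p,y)\subset\mathring Q$, whether $y\in\partial Q$ and whether $y$ is a vertex;

(ii) the door containing $p$, or else the cell containing $p$ together with its doors;

(iii) the set $V(B)$, for each open convex $B$ with $p\in B\subset Q$.

*Proof:* The distance is the radius of the largest disk about $p$ in $S(p)$. For $p\in\mathring Q$, the interior of $S(p)$ is $O(p)=\{x\mid[p,x]\subset\mathring Q\}$. So a point $y$ as in (i) lies in $\partial Q$ exactly when $y\notin O(p)$.

If such a boundary point is not a vertex, then $O(p)$ coincides near $y$ with a half-plane whose boundary line passes through $y$ and misses $p$. Conversely, suppose $O(p)$ has this form. Every nearby point $y'$ of the line satisfies $[p,y')\subset O(p)$ and $y'\notin O(p)$, so it lies in $\partial Q$. Hence $y$ is not a vertex. This proves (i).

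Applying (i) to the ends of the vertical chord through $p$ decides whether that chord is a door. Suppose instead that $p$ lies in a cell $C$, and that $Q'$ gives the same view at $p$. By (i), $Q$ and $Q'$ have the same boundary points and vertices on $\partial C$. So $C$ lies in a cell of $Q'$, and by symmetry it equals that cell. This proves (ii).

Finally, a vertex $v$ belongs to $V(B)$ exactly when $\operatorname{co}(B\cup\{v\})\subset S(p)$. In that case $[p,v)\subset\mathring Q$, so (i) applies. ■

Hidden parts of $Q$ can create very narrow peaks of the visible area. The next estimate bounds their effect using only vertices that all of $B$ can see. Let $\angle_v(B)$ be the angle of the convex cone generated by $v-B$.

*Theorem 2.2:* Let $Q$ be admissible, let $B\subset Q$ be open and convex, and let $p,q\in B$. Then
$$\operatorname{area}\big(S(p)\setminus S(q)\big)\le\omega(B):=\frac{R^2}{2}\sum_{v\in V(B)}\angle_v(B).$$

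*Proof:* The set $S(p)\setminus O(p)$ lies in finitely many lines. Take $x\in O(p)\setminus S(q)$, and put $K_y=\operatorname{co}(B\cup\{y\})$ for $y\in[p,x]$.

If $K_y$ contains no vertex, then $K_y\subset Q$. Indeed, for $b\in B$ the sides $[p,b]$ and $[p,y]$ of the triangle $pby$ lie in $\mathring Q$. An edge meeting this triangle would therefore have an endpoint in it.

The sets $K_y$ increase as $y$ moves from $p$ to $x$. The first contains no vertex. The last contains one, because $x\notin S(q)$. Let $y_0$ be the infimum of the positions at which $K_y$ contains a vertex. Then $\overline{K_{y_0}}\subset Q$, and $\overline{K_{y_0}}$ contains a vertex $v$ that belongs to $K_x$. Hence $v\in V(B)$.

Write $v=tb+(1-t)x$ with $b\in B$ and $0\le t<1$. Then
$$x-p=\tfrac{t}{1-t}(v-b)+(v-p).$$
So $x$ lies in a sector with apex $p$, radius $R$ and angle $\angle_v(B)$. There is one such sector for each $v\in V(B)$, and their areas sum to $\omega(B)$. ■

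The *marked points* of a cell $C$ are its corners and the endpoints of its doors. They divide $\partial C$ into *sides*, and their average is the *center* of $C$. Join the center to all marked points and to the midpoints of all sides. This cuts $C$ into triangles, called *pieces*.

Let $v,v',v''$ be the corners of a piece $P$ in counterclockwise order, with $v$ the marked point. No point of the closed piece other than $v$ can be a vertex of $Q$. Parametrize the interior of $P$ by $U=(0,1)^2$ through
$$\pi_P(r,t)=v+r\big((1-t)v'+tv''-v\big).$$
The image of an open dyadic square $D\subset U$ is convex. Starting from $U$, split $D$ recursively into four squares as long as
$$\omega(\pi_P(D))>\varepsilon\operatorname{area}(C)/(3m).\tag{2}$$
The images of the unsplit squares are the *leaves*. Each leaf has an *address*, which is a word over $\{1,2,3,4\}$, and a *center*, which is the image of the center of $D$.

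*Lemma 2.3:* There are finitely many leaves. Moving each of $m$ points within its own leaf changes $A$ by at most $\varepsilon A^*/3$. Some $m$-tuple of leaf centers has $A\ge(1-\varepsilon/3)A^*$.

*Proof:* As the side of $D$ tends to zero, $\angle_w(\pi_P(D))$ tends to zero uniformly, for each vertex $w$. For $w\ne v$ this holds because $w$ is at positive distance from $P$. For $w=v$ it holds because the direction from $v$ depends only on $t$. So the recursion ends.

The second claim follows from Theorem 2.2, since $\operatorname{area}(C)\le A^*$.

Near any $p\in Q$, the set $Q$ is a disk or a sector. It is thus locally star-shaped about all points of some open subsector. If $p'\to p$ in this subsector, then almost every $x\in S(p)$ eventually belongs to $S(p')$. The leaves have dense union, so by Fatou's lemma $A^*$ is the supremum of $A$ over points in leaves. The third claim now follows from the second. ■

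## III. A MEMORY PRINCIPLE FOR PLANAR FLOWS

This section does not involve visibility. We show that one transversal coordinate can carry both a clock and a record of past inputs, and that false records occupy a null set.

Fix finite nonempty alphabets $\Sigma_1,\Sigma_2,\dots$ A *port* is a copy of $\Pi=[0,1]\times[-1,1]$, with coordinates $(\tau,z)$, that carries one letter $\sigma_e\in\Sigma_e$ for each $e$. A *track* consists of $N$ ports in cyclic order. A point travels around it with a transversal coordinate $z\in(-2,2)$, as follows.

- If $|z|\le1$, the point crosses a port according to an equation $dz/d\tau=\theta(\tau,z)$. If $|z|>1$, it passes beside the port with $z$ unchanged.
- Between consecutive ports, $z$ changes by a continuous strictly increasing map $G$. Each $G$ satisfies $|G(z)|\le|z|$ and fixes $[-\frac12,\frac12]$ pointwise. At least one satisfies $|G(z)|<|z|$ for all $|z|>\frac12$.
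- The speed along these orbits is continuous and positive, except that inside ports it is multiplied by a factor $\mu(\tau,z)$.

A *record* is a pair $(e,w)$, where $e\ge2$ and $w$ is a word over $\Sigma_e$ with $1\le|w|\le2e$. It is *true at* a port $a$ if $w$ lists the letters $\sigma_e$ of the $|w|$ consecutive ports ending with $a$.

*Theorem 3.1:* Let $\mathcal R$ be a set of records. There are continuous functions $\theta$, depending only on the letters of the port, and $\mu:\Pi\to[0,1]$, depending only on $\mathcal R$, with $\theta=0$ and $\mu=1$ on $\partial\Pi$, that have the following property. Suppose a track has a port $a^*$ such that

(A1) no record in $\mathcal R$ is true at any other port, and

(A2) for all large $e$, every record $(e,w)$ with $|w|>N$ that is true at $a^*$ belongs to $\mathcal R$.

Then, from every starting point outside a countable union of orbit segments, the motion is unique and comes to rest in $a^*$ in finite time.

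*Proof:* We use the coordinate $h=1/|z|$, separately for each sign of $z$. Its integer part is the clock, and its fractional part is the record.

*The port map.* Let $J=[\frac14,\frac34]$. For each $e$, choose disjoint nondegenerate closed intervals $J_{e,\sigma}\subset J$, one for each $\sigma\in\Sigma_e$. Consider continuous nondecreasing maps of $[0,1]$ that fix $0$ and $1$ and are affine on $J$ and on its two complementary intervals. Let $f_{e,\sigma}$ be the one that maps $J$ onto $J_{e,\sigma}$, and let $f_0$ be the one that maps $J$ to $\frac12$.

Put $F(h)=2h-1$ on $[1,2]$. For integers $k\ge3$ and $x\in[0,1]$, put
$$F(k-1+x)=k+\begin{cases}f_0(x),&k\text{ a perfect square},\\ f_{e,\sigma_e}(x),&e^2<k<(e+1)^2.\end{cases}$$
Then $F$ is Lipschitz and nondecreasing, and $0\le F(h)-h\le2$.

Take a smooth nondecreasing $\beta$ with $\beta=0$ near $0$, $\beta<1$ on $[0,\frac12)$ and $\beta=1$ on $[\frac12,1]$. Let $\theta$ be the slope field of the line $z=0$ and of the curves
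$$h(\tau)=h_0+\beta(\tau)\big(F(h_0)-h_0\big),\qquad h_0\ge1.$$
For $\tau<\frac12$, the map $h_0\mapsto h(\tau)$ is a bi-Lipschitz homeomorphism of $[1,\infty)$. So for these $\tau$, the slope is locally Lipschitz in $z\ne0$. Moreover $|\theta|\le2\beta'(\tau)z^2$. Hence $\theta$ is continuous, it vanishes for $\tau\ge\frac12$, and orbits are unique in the forward direction.

*The stops.* The *code* of a record $(e,w)$ with $w=w_1\cdots w_\ell$ is
$$e^2+\ell+f_{e,w_\ell}\circ\dots\circ f_{e,w_1}(\tfrac12).$$
Its integer part determines $e$ and $\ell$, and its fractional part then determines $w$. Let $Z$ consist of $0$ and of all $z$ for which $1/|z|$ is the code of a record in $\mathcal R$. This set is compact, and its nonzero points are isolated. Put
$$\mu=\min\Big\{1,\ 4\Big(\sqrt{(\tfrac34-\tau)_+}+(\tau-\tfrac34)_++\operatorname{dist}(z,Z)\Big)\Big\}.$$
The zeros of $\mu$ form $\{\frac34\}\times Z$. A point heading for a zero reaches it in finite time, because of the square root. It cannot leave, because $\mu$ grows only linearly beyond it. Orbit segments without zeros are traversed in finite time. It remains to find the first zero on an orbit.

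*Initialization.* Call an orbit *initialized* once it has left a port with $h=e^2+\frac12$ for some $e\ge2$. These are the only values with more than one preimage under $F$. Discard the starting points with $z=0$. Discard also those whose orbit, before being initialized, leaves a port with $h$ equal to an integer or to a code. Such an orbit is determined backward by the port crossing and the value of $z$. So the discarded points lie on countably many orbit segments.

The remaining orbits meet no zero before initialization, and we claim that all of them become initialized. Since $|z|$ never increases, the strict map $G$ eventually gives $h>1$. The ports then double $h-1$ until $h>2$. From then on $h$ is not an integer, and its integer part grows by one at each port. All the maps $f$ preserve $J$. Outside $J$, none of them decreases $\min\{x,1-x\}$, and $f_0$ doubles it. So the fractional part enters $J$, and the next perfect square initializes the orbit.

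An initialized orbit leaves each port either with a value $e^2+\frac12$ or with the code of a record true at that port. By (A1), it can stop only in $a^*$. For every large $e$, it passes $a^*$ with a record $(e,w)$ satisfying $N<|w|\le2N$, unless it has already stopped. By (A2), it stops. ■

## IV. REACHING A NEAR-OPTIMAL PLACEMENT

In a team, observer $i$ follows (1) with its own law $u_i$. The observers neither sense nor obstruct one another.

*Theorem 4.1:* For each $R>0$, $\varepsilon\in(0,1)$ and $m\ge1$, there are memoryless laws $u_1,\dots,u_m$ with $\|u_i\|\le1$ such that, in every admissible environment $Q$,

(i) each closed-loop field $X_i(p)=u_i(S(p)-p)$ is continuous on $Q$ and vanishes on $\partial Q$;

(ii) if every observer starts outside a certain null subset of $Q$, then the solutions are unique and come to rest in finite time at points with
$$A(p_1^*,\dots,p_m^*)\ge(1-\varepsilon)A^*.$$

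Here is an informal description of the resulting behavior.

> **Name:** Tour, record and stop
> **Goal:** Rest at the $i$th point of a near-optimal placement
> **Assumption:** The diameter of $Q$ is at most $R$
>
> 1. Drift onto a closed tour that passes through every leaf.
> 2. Spiral toward the central line of the tour, storing descriptions of the visited leaves in the distance from that line.
> 3. Erase the record from time to time, and start again at a higher precision.
> 4. Stop when the record proves that the current leaf is the one assigned to observer $i$.

If $Q$ has no doors, then it is a single convex cell, and we set $X_i=0$. From now on every cell has a door.

### A. Decisions from finite records

A *wall* of a cell $C$ is a component of $\partial C\cap\partial Q$. It may be a single point. Cut every door at its midpoint. Going counterclockwise around $C$, each wall is preceded by its *entry* half-door and followed by its *exit* half-door. Each half-door is the exit of one wall and the entry of a wall in the neighboring cell. In this way each component of $\partial Q$ becomes a cyclic sequence of walls. We call this direction *forward*.

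A *site* is a wall or a leaf. List the sides of its cell counterclockwise, starting from the lowest of the leftmost points of the cell. The *$j$-label* of the site consists of

(a) this list, with each side flagged as boundary, left door or right door;

(b) the index of the wall, or the index of the piece and the address of the leaf;

(c) the coordinates of the marked points relative to the starting point, rounded down to multiples of $2^{-j}$.

The $j$-label determines all labels of lower precision. Let $\Sigma_j$ consist of a blank and of the $j$-labels with at most $j$ sides and address length at most $j$. This set is finite, because the diameter is at most $R$. The *letter* $\sigma_j$ of a site is its $j$-label if that lies in $\Sigma_j$, and the blank otherwise.

A *circuit* is a cyclic sequence of distinct sites in an admissible environment. A *run* is a sequence of consecutive sites of a circuit, possibly going around more than once. We consider families of circuits in which consecutive sites lie in the same cell or on opposite sides of a door. We require that parts (a) and (b) of the two labels tell which case holds, and which door is involved.

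An *answer* is a tuple of sites of the circuit, and certain answers are declared *acceptable*. An answer for $\gamma$ is *stable* if, for large $j$, the corresponding answer is acceptable in every circuit of the family with the same cyclic sequence of $j$-labels.

*Lemma 4.2:* Suppose every circuit of such a family has a stable answer. Then acceptable answers $T(\gamma)$ can be selected so that the following holds for each $\gamma$, with $N$ sites, and all large $j$. If a run of a circuit $\gamma'$ has the same $j$-labels as a run of more than $N$ sites of $\gamma$, then $\gamma'$ has $N$ sites, and the correspondence of the runs carries $T(\gamma)$ to $T(\gamma')$.

*Proof:* Consider the first $N+1$ sites of the two runs, and glue their cells as the labels prescribe. After a translation, corresponding marked points differ by $O(N2^{-j})$. Take $j$ large, depending on $\gamma$.

If two of these cells coincide in $\gamma$, then their counterparts overlap, and hence coincide. If they differ, then so do their centers, and hence their counterparts differ. Part (b) identifies a site within its cell. So the run in $\gamma'$ first repeats after exactly $N$ steps, and the two circuits have the same cyclic sequence of $j$-labels.

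For large $j$, this sequence has no rotational symmetry. Otherwise one nontrivial rotation would preserve the labels of every precision. It would translate all cells by a single vector, which must be zero because the circuit closes. It would then fix every site, which is impossible.

Call a cyclic sequence of $j$-labels *sufficient* if it has no rotational symmetry and some tuple of its positions is acceptable in all circuits having that sequence. Fix one such tuple for each sufficient sequence. By stability, $\gamma$ has a sufficient sequence at some precision. Define $T(\gamma)$ using the least such precision. Any circuit that agrees with $\gamma$ at that precision, or at a higher one, has the same least precision and receives the corresponding tuple. ■

We first apply the lemma to the components of $\partial Q$. For the outer component, the acceptable answer is the empty tuple. For a hole, an acceptable answer is a wall whose entry is the lower half of a door that rises strictly above the whole hole. The door above a topmost vertex provides one. These answers are stable, because a strict inequality of heights and the sign of the enclosed signed area both persist under small perturbations.

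Thus $T$ gives each hole one *chosen door*. That door joins the hole to a component with a strictly higher top. So the chosen doors form a spanning tree on the components of $\partial Q$.

### B. A single tour

An observer that follows the boundary, treating the chosen doors as closed, visits every wall. The difficulty is that a view does not reveal whether a door is chosen. We therefore send the traffic from both sides of each door along the boundary, until enough has been seen to decide. In a simple polygon this device is unnecessary, and the main curves defined below suffice.

Consider words $w\in\Sigma_1\times\dots\times\Sigma_n$ with $n\ge0$. Consecutive walls $W_0,\dots,W_n$ of an admissible environment *match* a suffix $w_k\cdots w_n$ if $\sigma_l(W_l)=w_l$ for $k\le l\le n$. A nonempty suffix without blanks is *decisive* if all matching sequences give the same answer to this question: is the entry of $W_0$ the lower half of a chosen door?

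If $w$ has a decisive suffix, take the shortest one. The *verdict* of $w$ is *closed* if its answer is yes. It is *open* if the answer is no, or if nothing matches. Verdicts do not depend on $Q$, and they have two properties.

(V1) If $W_0,\dots,W_n$ match all of $w$, then any verdict of $w$ is correct for $W_0$.

(V2) Any word, extended by the letters of consecutive walls of $Q$, eventually has a verdict. Indeed, by Lemma 4.2, a suffix longer than one lap is decisive once its letters are precise enough.

Divide each half-door into open intervals $0,1,2,\dots$, called *lanes*. They are numbered from the midpoint of the door, and each is half as long as the one before. Odd lanes are directed forward and even lanes backward.

Group the lanes after lane $0$ into consecutive quadruples, called *channels*. The lanes of a channel have *ranks* $1,2,3,4$. Index the channels by all words, ordered first by length and then lexicographically. The first channel belongs to the empty word $\emptyset$.

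In each cell, draw the following curves between lanes.

1. Along each wall $W$, a *main curve* joins lane $0$ of the entry to lane $0$ of the exit.
2. If $w$ has no verdict, four parallel curves join channel $w$ at the entry of $W$ to channel $w\,\sigma_{|w|+1}(W)$ at its exit.
3. If $w$ has a verdict, its lanes at the entry of $W$ are joined by U-turns. For *closed*, these join ranks $1$–$2$ and $3$–$4$. For *open*, they join ranks $1$–$4$ and $2$–$3$.
4. Let $d$ be a left door of the cell. Its lower half is the entry of a wall $W$, and its upper half is the exit of a wall $W'$, possibly equal to $W$. Cut the main curves near both halves of $d$. Lead the four loose ends along $W$ to channel $\emptyset$ at the exit of $W$, as in the table.

| Loose end | Rank |
|---|---|
| remaining part of the main curve of $W$ | 1 |
| remaining part of the main curve of $W'$ | 2 |
| lane $0$ of the upper half of $d$ | 3 |
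| lane $0$ of the lower half of $d$ | 4 |

These curves can be drawn polygonal and disjoint, accumulating only at walls. In step 2, appending a letter in this way preserves the order of words. In step 4, six strands leave a neighborhood of $d$ to the right. From bottom to top they are ranks $4,3,2,1$, the main curve of $W$ and the main curve of $W'$. The first two continue to $d$, and the other four are joined by two nested U-turns.

Every curve runs from a lane directed into the cell to a lane directed out of it. All lanes at entries are used. At an exit, the unused lanes form blocks of whole channels. Each block is finite, because words of blanks have no verdict. Each block directly follows a used even lane, which is directed into the cell.

The *mouth* of a curve is the open interval spanned by its first lane and by the unused block following that lane, if there is one. The *successor* of a curve is the curve in the next cell whose mouth contains its last lane.

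*Lemma 4.3:* The successor map has a finite cycle that contains the remaining parts of all main curves. Every curve reaches this cycle in finitely many steps.

*Proof:* Follow ranks $1$ and $3$ from step 4. Their channel records the true letters of the walls after $W$. By (V1) and (V2), they reach a correct verdict. They then return in ranks $2$ and $4$ through the same channels.

If the verdict is open, the connections $1\to4$ and $3\to2$ restore the two main curves that were cut. If it is closed, the connections $1\to2$ and $3\to4$ exchange their continuations. With all doors open, there would be one cycle for each component of $\partial Q$. Each chosen door splices the cycles at its two endpoints. Since these doors form a spanning tree, one cycle remains.

Now start from any lane of any channel. By (V2), a forward lane leads to a backward lane. From a backward lane, we either enter a curve that begins in lane $0$ or in a used channel $\emptyset$, or pass to a backward lane with a strictly shorter word. The second alternative cannot repeat forever. The curves in the first alternative lie on the cycle. ■

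### C. The vector field

*Ribbons.* Thicken the curves of a cell into disjoint open polygonal strips, each running from its mouth to its last lane. Each component of the complement of their closures is simply connected. Attach it to an adjacent strip along a short common boundary segment. We obtain simply connected open sets, called *ribbons*. They are locally finite in $\mathring Q$ and cover $Q$ up to a null set.

Give each lane the affine coordinate $z\in(-2,2)$ that increases to the left of its direction. On a mouth with several lanes, choose a smooth coordinate $\tilde z\in(-2,2)$. On the used lane we require $|\tilde z|\le|z|$, with $\tilde z=z$ for $|z|\le1$.

Each ribbon, together with its two ends, has a smooth chart $\chi$ defined on $[0,1]\times(-2,2)$. This chart induces the chosen coordinates at the ends, and $\partial_s\chi$ is horizontal there. To see this, use the Riemann mapping theorem and Schwarz reflection [10, Ch. 6]. They give a conformal chart $\varphi$ on $[0,1]\times I$, for some open interval $I$, whose sides $s=0,1$ are the two ends. Then put $\chi(s,z)=\varphi(s,\zeta_s(z))$. Here $\zeta_0$ and $\zeta_1$ are the required reparametrizations, and $\zeta_s$ is a smooth convex interpolation that is constant near $s=0$ and $s=1$.

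A mouth may contain unused lanes directed out of the cell. For each of them, with coordinate interval $I'$, call $\chi([0,\frac16)\times I')$ a *stub*.

Choose a continuous function $\lambda$, with $|\lambda|\le1$, on the closure of each ribbon. Inside the ribbon, it is negative in the stubs and positive off their closures. On every lane, $|\lambda|=1-z^2/4$ in the lane's own coordinate. On the rest of the boundary, $\lambda=0$. Such a function is obtained on each of these regions by extending the boundary data, adding the distance to the region's boundary, and truncating.

All these choices are made once for each cell with its doors, up to translation.

*Ports.* We use the disk theorem [11, Ch. 8, Sec. 3]. It states that any two lists of $k$ disjoint, orientation-preserving smooth embeddings of $\Pi$ in a connected open planar set differ by a compactly supported diffeomorphism.

For a dyadic square $D$, let $b_D$ map $\Pi$ onto the concentric square of half the side, by translating and positively scaling each coordinate. Assign each piece to the wall containing its marked point. Every wall receives at least one piece.

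In the ribbon of the main curve of a wall, choose disjoint chart rectangles $I_P\times[-1,1]$ with $I_P\subset(\frac13,\frac23)$, one for each of its pieces, in order of index. A compactly supported diffeomorphism of the cell carries these rectangles, parametrized affinely by $\Pi$, to the maps $\pi_P\circ b_U$.

Next put $\iota_k(\tau,z)=((2k-1+\tau)/9,\,z)$ for $k=1,\dots,4$. Fix a compactly supported diffeomorphism $\Psi$ of $U$ with
$$\Psi\circ b_U\circ\iota_k=b_{D_k},$$
where $D_1,\dots,D_4$ are the quarters of $U$. Let $\Psi_D$ be its scaled copy in $D$. In each piece, in the coordinates $\pi_P$, apply $\Psi_D$ for all split squares $D$, in order of decreasing size. Transport the ribbons, their charts and $\lambda$ by all these diffeomorphisms.

By induction on the depth, each leaf $\pi_P(D)$ now contains one port, $\pi_P\circ b_D$. In the chart of its ribbon, this port is a rectangle spanning $|z|\le1$. The ports of a piece occur in the lexicographic order of their addresses.

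This deformation can be undone near $p$ using only the view from $p$. Each $\Psi_D$ is compactly supported in $D$, so the germ of the inverse at $p$ involves only the split squares that contain $\pi_P^{-1}(p)$. By Lemma 2.1(iii), the view determines the test (2) for all squares containing that point.

*The field.* Let $\mathcal R_i$ be a set of records, to be specified below, and give each port the letters of its leaf. In a ribbon, define a slope $\vartheta=dz/ds$ as follows.

- In a port, $\vartheta$ is the slope of Theorem 3.1, converted from $\tau$ to $s$.
- For $\frac16<s<\frac13$, put $\vartheta=-\rho(s)\operatorname{sign}(z)(|z|-\frac12)_+$, where $\rho\ge0$ is a fixed nonzero smooth bump supported in that interval.
- Elsewhere, put $\vartheta=0$.

Let $\mu_i$ be the factor of Theorem 3.1 for $\mathcal R_i$, extended by $1$ outside the ports. On the ribbons and their ends, set
$$X_i(p)=\min\{1,\operatorname{dist}(p,\partial Q)\}\ \lambda\,\mu_i\ \frac{\partial_s\chi+\vartheta\,\partial_z\chi}{\|\partial_s\chi+\vartheta\,\partial_z\chi\|},\tag{3}$$
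and set $X_i=0$ elsewhere.

The two definitions on a lane agree: both are horizontal, point in the lane's direction, and have the same length. The field tends to zero at all other boundary points of ribbons, and at $\partial Q$. So it is continuous. By Lemma 2.1 and the preceding paragraph, it is determined by the view. This gives the laws $u_i$ and proves Theorem 4.1(i).

### D. Properties of solutions

The cycle of Lemma 4.3 arranges all leaves in a circuit. We check that these circuits form a family of the kind required in Section IV-A.

Parts (a) and (b) of a label tell whether the leaf is the last one on its wall $W$. If it is, the tour either crosses the entry door of $W$ or turns back there. It has turned back exactly when the exit door of the next wall has the same left or right flag as the entry door of $W$. So consecutive labels determine how the cells are glued.

Declare an $m$-tuple of leaves acceptable if the value of $A$ at their centers is at least $1-\varepsilon/3$ times the maximum over all such tuples.

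*Lemma 4.4:* A maximizing tuple is stable.

*Proof:* Let $Q_j$ have the same cyclic sequence of $j$-labels of leaves as $Q$, and let $j\to\infty$. Every cell occurs in the circuit. So, after translations, the boundary sides and leaf centers of $Q_j$ converge to those of $Q$.

Fix a leaf center $c$. For almost every $x$, the segment $[c,x]$ either lies in $\mathring Q$ or crosses a boundary side transversally, at a point interior to both. Each alternative persists for large $j$. By dominated convergence, each of the finitely many values of $A$ at tuples of centers converges. A maximizer for $Q$ is therefore acceptable for $Q_j$ when $j$ is large. ■

*Proof of Theorem 4.1(ii):* Lemma 4.2 selects an acceptable tuple $(T_1(Q),\dots,T_m(Q))$ in each admissible environment with doors. Let $\mathcal R_i$ consist of the records without blanks that, in every such environment $Q'$, are true at no port other than that of $T_i(Q')$. This definition is not circular, since the circuits do not depend on $\mathcal R_i$.

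The ribbons of the cycle form a track. Between ports, $z$ changes only through the drift on $\frac16<s<\frac13$ and through the maps $z\mapsto\tilde z$. These have the properties required of the maps $G$. Take $a^*$ to be the port of $T_i(Q)$. Condition (A1) holds by definition. For large $e$, no leaf of $Q$ has a blank letter, and Lemma 4.2 gives (A2).

A point in a stub leaves through its lane in finite time. A point of a ribbon off the cycle, outside the closed stubs, reaches the last lane of that ribbon in finite time. By Lemma 4.3, both reach the track. Until then their motion is unique, and the transition maps are injective. The exceptional set of Theorem 3.1 therefore pulls back to countably many curves. Together with the boundaries of the stubs and the complement of the ribbons, these curves form a null set.

Outside the union of these $m$ null sets, observer $i$ comes to rest in the leaf $T_i(Q)$. By Lemma 2.3,
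$$A(p_1^*,\dots,p_m^*)\ge(1-\varepsilon/3)^2A^*-\varepsilon A^*/3\ge(1-\varepsilon)A^*.\qquad■$$

*Remark 4.5:* The argument for a negative answer in Section I is partly right. The field does have equilibria at poor viewpoints, which would be good ones in other polygons. But only an orbit carrying a false record can reach them, and such orbits start in a null set.

## V. ROBUSTNESS AND LIMITATIONS

The rest points of (3) can be replaced by small sinks.

*Theorem 5.1:* There are memoryless laws $u_i^\delta$, for $0<\delta\le1$, with continuous closed-loop fields $X_i^\delta$ and the following property. Let $Q$ be admissible and nonconvex. Call $p_0$ *robust* for observer $i$ if

(i) the solution from $p_0$ converges to an exponentially stable equilibrium in $T_i(Q)$, and

(ii) for some $\nu>0$, every solution of $\dot p=X_i^\delta(p+a(t))+b(t)$, with measurable $\|a\|,\|b\|\le\nu$ and $\|p(0)-p_0\|\le\nu$, eventually remains in $T_i(Q)$.

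Then, for each fixed $Q$, the area of the set of points that are not robust tends to zero as $\delta\to0$.

*Proof:* Consider the points $\xi$ of ports with $\tau=\frac34$ and $z\in Z\setminus\{0\}$. Choose disjoint closed disks about them, of radii $2r_\xi\le1$, inside the part $\frac12<\tau<1$, $0<|z|<1$ of the port. The radii depend only on the leaf and on $\xi$.

Take a smooth cutoff $\kappa$ that equals $1$ within distance $\delta r_\xi$ of $\xi$ and $0$ beyond $2\delta r_\xi$. Near $\xi$, replace $X_i$ by $(1-\kappa)X_i+\kappa(\xi-p)$. The new field is determined by the view. It is continuous, since the radii tend to zero and the disks accumulate only at zeros of $X_i$.

Let $p_0$ lie outside the null set of Theorem 4.1. Its original trajectory is a compact arc that ends at some $\xi$ and has positive distance from all other such points. Its last part lies on a line of constant $z$, which is straight in the plane by the formula for $\pi_P$. For small $\delta$, only this last part is affected.

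On that segment, both terms of the new field point toward $\xi$. Near it, $|\dot z|$ is at most a constant times $|z-z(\xi)|$. So the solution is still unique and converges to $\xi$, near which $\dot p=\xi-p$. This gives (i).

By uniqueness and the Arzelà–Ascoli theorem, perturbed solutions converge to this solution on bounded time intervals as $\nu\to0$. So they enter the disk of radius $\delta r_\xi/2$ about $\xi$. That disk is forward invariant when $\nu<\delta r_\xi/4$. This gives (ii), and shows that points near $p_0$ are robust as well.

Thus almost every point is interior to the robust set for all small $\delta$. Dominated convergence completes the proof. ■

The concessions in Theorem 4.1 are necessary, even for one observer in simple polygons and for any fixed approximation ratio. The proof compares two polygons that look alike, in the spirit of the remarks on false maps in [6]. Solutions are understood in the sense of Filippov, as in [1].

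*Theorem 5.2:* Let $m=1$ and $0<\alpha\le1$, and let a memoryless law have bounded measurable closed-loop fields. Call an initial position *successful* if solutions from it exist, and all of them stay in the polygon and converge to points with $A\ge\alpha A^*$. Suppose that almost every position is successful in every admissible simple polygon. Then there are admissible simple polygons $Q$ and $Q'$ such that

(i) in $Q'$, some initial position is not successful;

(ii) in $Q'$, the visible area is not nondecreasing along the solutions from a set of positive area;

(iii) in $Q$, no point with $A\ge\alpha A^*$ is a Lyapunov stable equilibrium;

(iv) in $Q$, the closed-loop field is not Lipschitz.

*Proof:* Take $\eta=\alpha/8$ and $L>\sqrt{2/\alpha}$. Up to a common scaling that makes them admissible, let
$$Q=\big([-1,0]\times[0,1]\big)\cup\big([0,1]\times[0,\eta]\big)\cup\big([1-\eta,1]\times[0,1]\big)\cup\big([1,2]\times[1-\eta,1]\big),$$
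$$Q'=Q\cup\big([2,2+L]\times[0,L]\big).$$
Put $E=Q\cap\{x<\frac12\}$. A sight line that crosses $x=\frac12$ and $x=\frac34$ has slope at most $4\eta$. Its height at $x=2$ is then at most $6\eta<1-\eta$. So the views from $\overline E$ are the same in both polygons, and so are the solutions that stay in $E$.

A point of $Q\setminus E$ sees area at most $3\eta$ in the unit square and at most $3\eta$ in the corridor. Since $6\eta<\alpha$, all points of $Q$ with $A\ge\alpha A^*$ lie in $E$. In $Q'$, no such point lies in $\overline E$, because there $A<2<\alpha L^2$.

Let $M$ be the set of initial points of solutions that stay in $E$ forever. These points are unsuccessful in $Q'$, so $M$ is null. In $Q$, every solution from a successful point eventually stays in $M$. Hence $M\ne\emptyset$, which proves (i).

In $Q'$, a solution from a successful point of the unit square starts with $A\ge1$. It must cross $x=\frac12$, where $A\le6\eta<1$. This proves (ii).

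A stable equilibrium in $E$ would place almost all of a neighborhood in $M$. This proves (iii).

If the field in $Q$ were Lipschitz, Gronwall's inequality would make each map $p(k)\mapsto p(0)$, $k\in\mathbb N$, Lipschitz. The successful points would then lie in countably many Lipschitz images of $M$, and would form a null set. This proves (iv). ■

## VI. CONCLUSIONS

With exact sensing, a common compass and a known bound on the diameter, memoryless line-of-sight feedback places one observer or a team within any fixed relative error of the global optimum. It does so from almost every initial configuration, in polygons with or without holes. The local character of the gradient algorithm in [1] is forced by its monotonicity, whereas the absence of memory alone does not force it.

We do not know whether the exact optimum, $\varepsilon=0$, can be reached, or whether the diameter bound can be removed. It would also be useful to bound the length of the trajectories, and to quantify the sensing accuracy that Theorem 5.1 requires.
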